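# Risk-Square Stabilization of Stochastic Jump Linear Systems: the Largest Ambiguity Radius Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust designs for stochastic jump linear systems certify *risk-square stability*: mean-square decay under every mode process whose conditional distributions remain in an ambiguity set. The largest ambiguity radius for which some causal controller achieves this determines how much data such a design needs. We show that this radius can be an uncomputable number. For rational system matrices and $\ell_1$-balls around a rational distribution of full support, the radii that occur strictly between the stochastic and robust extremes are exactly the numbers that can be computably approximated from below. Hence there is a single two-mode plant for which no algorithm decides, from the data and the confidence level, whether a design exists. Moreover, for every closed convex ambiguity set with more than one element, no algorithm separates the systems that are not stabilizable for that set from those that are stabilizable under arbitrary switching. Both results hold in a bounded, though large, state dimension. For a given rational gain, the radius is computable as long as the ball stays in the interior of the simplex, but stability remains undecidable for every rational polytope other than a point or a face.

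## I. Introduction

### A. Background and motivation

When the mode probabilities of a jump linear system are estimated from data, a controller must tolerate the estimation error. Schuurmans, Sopasakis and Patrinos [1] address this by placing an $\ell_1$-ball around the empirical distribution and imposing a Lyapunov inequality over the whole ball. The radius shrinks with the sample size, so the largest feasible radius gives both the number of samples required and the confidence that can be claimed. The property certified by this inequality is risk-square stability [2], [3], which also underlies learning-based predictive control [4].

The design in [1] uses linear gains, quadratic Lyapunov functions and a relaxation to linear matrix inequalities (LMIs). Each restriction may reduce the feasible radius, and it is natural to ask for a method that loses nothing, or at most a constant factor. For a known distribution, linear gains and quadratic functions suffice [5]. For arbitrary switching, there are LMI hierarchies that are feasible at some level exactly when the system is stabilizable [6]. Small ambiguity sets might be expected to behave like the first case.

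Several neighboring problems are known to be undecidable. These include whether a joint spectral radius is at most one [7], and whether the total variation distance between hidden Markov models exceeds a threshold [8]. In both cases, however, the quantity itself can be computed to any accuracy. The value of a matrix multiplication game cannot be approximated [9], but there the minimizing player makes discrete choices. In our setting the input is unconstrained and enters linearly, so every finite-horizon problem is convex.

### B. Main contributions

Firstly, we show that any amount of ambiguity makes risk-square stabilizability undecidable. This persists under the promise that the system is either not stabilizable for the given set, or stabilizable under arbitrary switching (Theorem 1). The largest feasible radius therefore cannot be approximated within any constant factor.

Secondly, for a rational center of full support, we determine all the radii of rational systems that lie strictly between the two extremes (Theorem 2). They include uncomputable numbers. The characterization is of the same kind as that of the entropies of multidimensional shifts in [10].

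Thirdly, we treat the analysis of a given linear gain. Its radius is computable within the interior of the simplex, although the exact decision problem is undecidable for rational polytopes other than points and faces (Theorem 3).

Our construction borrows from mathematical finance the duality between hedging and martingale measures [11], including its version for a family of test measures [12]. Encoding Diophantine equations in matrix products is classical [13], and rank-one resets appear in [7]. The new ingredient is a mode process that is arbitrarily close to i.i.d. while it selects a candidate solution, and that reveals the outcome in a later conditional probability.

### C. Notation

Let $\mathbb N=\{0,1,\dots\}$, and let $\Delta_k$ be the probability simplex, with $k\ge2$. A *word* is a finite sequence of modes. We write $|w|$ for its length, $\emptyset$ for the empty word and $1^s$ for $s$ repetitions of mode 1. If $Q$ is a law of the mode sequence, $Q(w)$ is the probability that the sequence begins with $w$. A system is *rational* if its matrices have rational entries.

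A set is *computably enumerable* (c.e.) if an algorithm lists its elements. A real number is *left-c.e.* if the rationals below it form a c.e. set, and *computable* if an algorithm approximates it to any requested accuracy. Some left-c.e. numbers in $(0,1)$ are not computable [14].

## II. Problem statement

### A. Risk-square stabilization

Consider the system
$$x_{t+1}=A_{w_t}x_t+B_{w_t}u_t,\qquad w_t\in\{1,\dots,k\},\tag{1}$$
with $n_x$ states and $n_u$ inputs. A *controller* chooses $u_t$ as an arbitrary function of $x_0,w_0,\dots,w_{t-1}$. An *ambiguity set* is a nonempty closed convex set $\mathcal A\subseteq\Delta_k$. A law $Q$ is *admissible* if $(Q(wi)/Q(w))_{i=1}^k\in\mathcal A$ whenever $Q(w)>0$.

**Definition 1 (Risk-square stabilizability).** System (1) is *$\mathcal A$-stabilizable* if there are a controller and constants $C$ and $\gamma\in[0,1)$ such that
$$\mathbb E_Q\|x_t\|^2\le C\gamma^t\|x_0\|^2$$
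for all $x_0$, all $t$ and all admissible $Q$. A system without inputs that has this property is called *$\mathcal A$-stable*.

The maximum over admissible laws is the nested risk measure of [2], [3]. For $\mathcal A=\Delta_k$, the definition requires exponential decay under arbitrary switching. The following equivalences are of a standard type; see [3, Lemma 5] for the last implication.

**Lemma 1 (Conditions for stabilizability).** *The following are equivalent:*

*(S1) System (1) is $\mathcal A$-stabilizable.*

*(S2) For each $x_0$ in a set that spans $\mathbb R^{n_x}$, some controller gives $\sup_Q\sum_t\mathbb E_Q\|x_t\|^2<\infty$, with the supremum over admissible laws.*

*(S3) There are a state feedback $\kappa$, a function $V$ and a constant $C$ such that, for all $x$, we have $\|x\|^2\le V(x)\le C\|x\|^2$ and*
$$\max_{\mu\in\mathcal A}\sum_i\mu_iV(A_ix+B_i\kappa(x))\le V(x)-\|x\|^2.\tag{2}$$

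*Proof.* Clearly (S1) implies (S2). Assume (S2), and let $J(x_0)$ be the infimum over controllers of the cost in (S2). Superposing the inputs used for a basis gives $\|x\|^2\le J(x)\le C\|x\|^2$.

For $x\ne0$, take a controller of cost at most $J(x)+\frac12\|x\|^2$, and let $\kappa(x)$ be its first input. Set $\kappa(0)=0$. An admissible law consists of a first distribution in $\mathcal A$ and a separate admissible continuation after each mode. The cost is therefore at least
$$\|x\|^2+\max_{\mu\in\mathcal A}\sum_i\mu_iJ(A_ix+B_i\kappa(x)),$$
and (S3) holds with $V=2J$.

Finally, (S3) gives $\mathbb E_QV(x_{t+1})\le(1-1/C)\,\mathbb E_QV(x_t)$, which implies (S1). ∎

The design in [1] seeks a solution of (2), up to the choice of stage cost, with $V$ quadratic and $\kappa$ linear.

**Remark 1 (Reduction to two modes).** For $k=2$, we identify $\mathcal A$ with the interval $[a,b]$ of probabilities of mode 1. For general $k$, take a nonempty proper subset $I$ of the modes, and let $[a,b]$ be the range of $\sum_{i\in I}\mu_i$ over $\mathcal A$. Given a two-mode system, assign its first pair of matrices to the modes in $I$ and its second pair to the others. By (S3), the resulting system is $\mathcal A$-stabilizable if and only if the two-mode system is $[a,b]$-stabilizable.

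### B. The stabilizability radius

For an estimate $\hat p\in\Delta_k$, let $\mathcal A_r=\{\mu\in\Delta_k:\|\mu-\hat p\|_1\le r\}$. This set is the whole simplex exactly when $r\ge r_{\max}:=2(1-\min_i\hat p_i)$. The *stabilizability radius* is
$$r^\star=\sup\{r\in[0,2]:\text{(1) is }\mathcal A_r\text{-stabilizable}\},$$
with $r^\star=0$ if this set is empty.

If $\hat p$ is the empirical distribution of $N$ independent samples, then by [1] the ball of radius
$$r_{\rm DKW}(\alpha,k,N)=2k\sqrt{\ln(2/\alpha)/(2N)}\tag{3}$$
contains the true distribution with probability at least $1-\alpha$. A certificate (2) for this ball exists if $r_{\rm DKW}<r^\star$, and does not exist if $r_{\rm DKW}>r^\star$.

**Remark 2.** Our results concern the property that (2) certifies, in which the mode distribution may depend on the past. One can instead ask for a linear gain that is mean-square stabilizing for each *constant* distribution in $\mathcal A$, as in [1, Def. 2]. For rational systems and rational polytopes, that question is a first-order sentence over the reals. It is decidable by Tarski's theorem [15], as are all such sentences.

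## III. Systems with a prescribed destabilizing law

A scalar example shows the mechanism. Fix $q\in(0,1)$. Let $x^+=(x-(1-q)u)/q$ in mode 1, and $x^+=u$ in mode 2. The controller may select any two successors whose average, with weights $q$ and $1-q$, equals $x$.

If $q\in[a,b]$, the state is a martingale under an admissible law and cannot be stabilized. If $q\notin[a,b]$, a small bet against $q$ reduces the second moment. We now replace $q$ by a history-dependent probability that encodes two polynomials.

### A. A weight on cycles

Fix integer polynomials $P_1,P_2$ of degree at most $d$ in $m\ge1$ variables. Fix also rationals $p,p',\eta$ with
$$0<p'<p,\qquad 0<2\eta<\min\{p,1-p\}.$$

A *cycle* is a word $1^{s_1}2\,1^{s_2}2\cdots1^{s_{m+2}}2$ with all $s_j\in\mathbb N$. A *stem* is a proper prefix of a cycle. The *phase* of a stem is one plus its number of 2's. For a stem or cycle $v$, define $s(v)\in\mathbb N^m$ by letting $s_j(v)$ count the 1's in $v$ that are preceded by exactly $j-1$ letters 2.

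For $l\in\{0,1,2\}$, let $\pi_l(v)$ be the probability of $v$ when mode 1 is drawn in phase $j$ with the following probability $q_{l,j}$:

| | $j\le m$ | $j=m+1$ | $j=m+2$ |
|---|---|---|---|
| $l=0$ | $p+\eta$ | $p-\eta$ | $p$ |
| $l=1$ | $p$ | $p$ | $p$ |
| $l=2$ | $p$ | $p$ | $p'$ |

Each $\pi_l$ sums to one over the cycles. The role of $\pi_0$ is to mask the other two laws during the first $m$ phases, and to fade during phase $m+1$. For stems of phase at most $m$,
$$\frac{\pi_1(v)}{\pi_0(v)}=\frac{\pi_2(v)}{\pi_0(v)}\le\Big(\frac{1-p}{1-p-\eta}\Big)^m\Big(\frac p{p+\eta}\Big)^{\|s(v)\|_1}.\tag{4}$$

For $j\le m$, put $\bar P_j(s)=\mathbb E[(P_1+P_2)(s+\xi)]$. Here $\xi_1=\dots=\xi_{j-1}=0$, and $\xi_j,\dots,\xi_m$ are independent with $\Pr[\xi_i=t]=(1-p)p^t$. Each $\bar P_j$ is a polynomial with computable rational coefficients. Since (4) decays exponentially, we can compute a rational $\varepsilon>0$ such that
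$$\varepsilon\,|\bar P_j(s(v))|\,\pi_1(v)\le\tfrac\eta2\,\pi_0(v)\tag{5}$$
for every stem $v$ of phase $j\le m$. Set
$$F=(F_0,F_1,F_2)=\big(1-\varepsilon\bar P_1(0),\ \varepsilon P_1,\ \varepsilon P_2\big).$$
Taking $v=\emptyset$ in (5) shows that $F_0\ge\frac12$.

The *weight* of a cycle $c$, which may be negative, is
$$\varphi(c)=\sum_{l=0}^2F_l(s(c))\,\pi_l(c).$$
The weight of a stem is the absolutely convergent sum of the weights of the cycles that extend it. For a stem of phase $j$, this gives
$$\varphi(v)=\begin{cases}F_0\pi_0(v)+\varepsilon\bar P_j(s(v))\pi_1(v),&j\le m,\\ \sum_lF_l(s(v))\pi_l(v),&j>m.\end{cases}\tag{6}$$
Note that $\varphi(\emptyset)=1$ and $\varphi(v)=\varphi(v1)+\varphi(v2)$.

**Lemma 2 (Conditional probabilities).**

*(i) Suppose that $P_1>0$ and $P_2\ge0$ on $\mathbb N^m$, and let $\theta=\sup_{\mathbb N^m}P_2/(P_1+P_2)$. Then $\varphi$ is a strictly positive probability distribution on cycles. For stems of phase at most $m+1$, the ratio $\varphi(v1)/\varphi(v)$ lies in $[p-2\eta,p+2\eta]$. For stems of phase $m+2$, it is at most $p$ and has infimum $p-(p-p')\theta$.*

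*(ii) Suppose that $P_2=0$ and that $P_1$ takes a negative value on $\mathbb N^m$. Then $\varphi(v1)>\varphi(v)$ for some stem $v$.*

*Proof.* (i) All three components of $\varphi$ are nonnegative measures, and the first is strictly positive.

In a phase $j\le m$, the ratio is a convex combination of $p+\eta$ and a number in $[0,1]$. By (5) and $F_0\ge\frac12$, the latter has coefficient at most $\eta$. In phase $m+1$, the ratio is a convex combination of $p-\eta$ and $p$.

In phase $m+2$, the ratio equals $p-(p-p')\omega(v)$, where
$$\omega(v)=\frac{F_2(s(v))\pi_2(v)}{\varphi(v)}\le\frac{P_2}{P_1+P_2}(s(v)),$$
because $\pi_2(v)\le\pi_1(v)$. For $v=1^{s_1}2\cdots1^{s_{m+1}}2$ we have $\pi_2(v)=\pi_1(v)$, and $\pi_0(v)/\pi_1(v)\to0$ as $s_{m+1}\to\infty$. So the upper bound is approached for every value of $s(v)$.

(ii) Take a cycle $c=v2$ with $P_1(s(c))<0$, and vary only $s_{m+1}$. Its weight is $C_0(p-\eta)^{s_{m+1}}-C_1p^{s_{m+1}}$ with $C_0,C_1>0$. For large $s_{m+1}$ this is negative, and then $\varphi(v1)=\varphi(v)-\varphi(c)>\varphi(v)$. ∎

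### B. Realization as a jump linear system

Let $\Pi$ be the space of triples $f=(f_0,f_1,f_2)$, where $f_0$ is a constant and $f_1,f_2$ are polynomials of degree at most $d$ in $m$ variables. Let $e_j$ be the $j$th unit vector for $j\le m$, and let $e_j=0$ for $j>m$. Define invertible linear maps on $\Pi$ by
$$(L_jf)_l=q_{l,j}\,f_l(\cdot+e_j),\qquad (R_jf)_l=(1-q_{l,j})\,f_l.$$

A *$j$-tail* is a word $v=1^{s_j}2\cdots1^{s_{m+2}}2$, so the cycles are the $1$-tails. To a $j$-tail we attach
$$y_v=L_j^{s_j}R_j\cdots L_{m+2}^{s_{m+2}}R_{m+2}F.$$
Let $\mathcal X_j$ be the span of these vectors. The state space is the external direct sum $\mathcal X=\mathcal X_1\oplus\dots\oplus\mathcal X_{m+2}$, and we regard $y_v$ as an element of its $j$th block.

For a stem $v$ of phase $j$, define a linear functional on $\mathcal X$ by
$$z_v(x)=\sum_l\pi_l(v)f_l(s(v)),\qquad f\text{ the }j\text{th block of }x.$$
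Define two linear maps on $\mathcal X$ as follows.

- $G_1$ acts on each block $\mathcal X_j$ as $L_j$. It is invertible, since $L_j$ is injective and maps $\mathcal X_j$ into itself.
- $G_2$ maps $\mathcal X_{j+1}$ into $\mathcal X_j$ by $R_j$ for $j\le m+1$. It maps $x\in\mathcal X_1$ to $z_\emptyset(x)R_{m+2}F\in\mathcal X_{m+2}$.

The system is
$$x_{t+1}=\begin{cases}G_1^{-1}(x_t-G_2u_t),&w_t=1,\\ u_t,&w_t=2.\end{cases}\tag{7}$$
Rational bases of $\mathcal X_{m+2},\dots,\mathcal X_1$ can be computed in turn by linear algebra. Thus (7) is a rational system that can be computed from the parameters, and
$$n_x=n_u\le3(m+2)\binom{m+d}{m}.\tag{8}$$

For a word $w=w_1\cdots w_t$, write $G_w=G_{w_1}\cdots G_{w_t}$. The definitions give, for a stem $v$ and a mode $i$,
$$z_vG_i=\begin{cases}z_{vi},&vi\text{ a stem},\\ \varphi(vi)\,z_\emptyset,&vi\text{ a cycle}.\end{cases}\tag{9}$$
They also give, for a tail $v$, a cycle $c$ and $x\in\mathcal X_1$,
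$$G_vx=z_\emptyset(x)\,y_v,\qquad z_\emptyset(y_c)=\varphi(c).\tag{10}$$

Let $x_{[v]}$ denote the state reached after the word $v$. Under any controller,
$$x_{[v]}=G_1x_{[v1]}+G_2x_{[v2]}.\tag{11}$$
Conversely, any pair of successors that satisfies (11) is produced by the input $u=x_{[v2]}$.

### C. Stabilizability of the realization

**Proposition 1.** *Let $0\le a\le b\le1$.*

*(i) If some stem $v$ satisfies $\varphi(v1)<a\varphi(v)$ or $\varphi(v1)>b\varphi(v)$, then (7) is $[a,b]$-stabilizable.*

*(ii) Under the assumptions of Lemma 2(i), let $Q$ be the law obtained by concatenating independent cycles of distribution $\varphi$. There are $x_0$ and $\delta>0$ such that $\mathbb E_Q\|x_t\|\ge\delta$ for every controller and every $t$. In particular, if $\varphi(v1)/\varphi(v)\in[a,b]$ for all stems, then (7) is not $[a,b]$-stabilizable.*

*Proof.* (i) We first record a steering rule. Let $\mathcal C$ be a finite set of nonempty words, none of which is a prefix of another, and suppose that $x_0=\sum_{w\in\mathcal C}G_w\xi_w$. Set
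$$x_{[v]}=\sum_{v':\,vv'\in\mathcal C}G_{v'}\xi_{vv'}.$$
These vectors satisfy (11) at every proper prefix of a word in $\mathcal C$. Hence a controller can bring the state to $\xi_w$ if the modes begin with $w\in\mathcal C$, and to zero otherwise, in a bounded number of steps.

Now let $v$ be the stem in the hypothesis, and let $\mathbf 1_v$ indicate that the modes begin with $v$. According to which inequality holds, put
$$g=\mathbf 1_{v1}-a\mathbf 1_v\qquad\text{or}\qquad g=b\mathbf 1_v-\mathbf 1_{v1}.$$
Then $|g|\le1$, and $\mathbb E_Qg\ge0$ for every admissible $Q$. On the other hand, $\tau:=-\sum_c\varphi(c)g(c)$ is positive. It follows that
$$\mathbb E_Q(1-\tau g)^2\le1+\tau^2,\qquad\sum_c\varphi(c)(1-\tau g(c))=1+\tau^2.$$
Choose a finite set $\mathcal C$ of cycles with
$$Z:=\sum_{c\in\mathcal C}\varphi(c)(1-\tau g(c))>\sqrt{1+\tau^2}.$$
Put $\zeta_c=(1-\tau g(c))/Z$ and $\bar x=\sum_{c\in\mathcal C}\zeta_cy_c\in\mathcal X_1$. By (10), $z_\emptyset(\bar x)=1$, and therefore
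$$\bar x=\sum_{c\in\mathcal C}G_c(\zeta_c\bar x).$$

The steering rule takes $\bar x$ to $\zeta_c\bar x$ if the modes begin with $c\in\mathcal C$, and to zero otherwise. Under any admissible law, this multiplier has second moment at most $(1+\tau^2)/Z^2<1$. Repeat the procedure, scaled by the current multiple of $\bar x$. The conditional law at the start of each round is again admissible. Each round has bounded length, and its states are bounded in proportion to its initial state. The cost in (S2) is therefore bounded by a convergent geometric series.

For any tail $v$, (10) gives $y_v=G_v\bar x$. So $y_v$ can be steered to $\bar x$ or to zero in bounded time, and it too has finite cost. These vectors span $\mathcal X$, which proves (S2).

(ii) We claim that $\|z_v\|\le C\varphi(v)$ for all stems, with $C$ independent of $v$.

In a phase $j\le m$, the component $f_0$ is constant, and $|f_l(s)|\le C'\|x\|(1+\|s\|_1)^d$ for $l=1,2$. The claim follows from (4) and $\varphi(v)\ge\pi_0(v)/2$. In a phase $j>m$, the block has the form $(c_lF_l)_l$ with scalars $|c_l|\le C'\|x\|$. The claim then follows from (6) and $F_l\ge0$.

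Every word factors uniquely as $w=c_1\cdots c_hv$, with cycles $c_i$ and a stem $v$. By the definition of $Q$ and by (9),
$$Q(w)=\varphi(c_1)\cdots\varphi(c_h)\,\varphi(v),\qquad z_\emptyset G_w=\varphi(c_1)\cdots\varphi(c_h)\,z_v.$$
Thus $\|z_\emptyset G_w\|\le CQ(w)$. Iterating (11) gives, for any controller,
$$|z_\emptyset(x_0)|=\Big|\sum_{|w|=t}z_\emptyset G_wx_{[w]}\Big|\le C\,\mathbb E_Q\|x_t\|.$$
For $x_0=y_c$, with $c$ any cycle, the left side is $\varphi(c)>0$. Finally, the conditional probabilities of mode 1 under $Q$ are the ratios $\varphi(v1)/\varphi(v)$. So $Q$ is admissible when these lie in $[a,b]$. ∎

## IV. Limits of distributionally robust design

The Davis–Putnam–Robinson–Matiyasevich theorem [16] states that every c.e. set of tuples of natural numbers is a projection of the set of natural zeros of an integer polynomial. Apply it to a standard enumeration $(E_e)_{e\in\mathbb N}$ of the c.e. subsets of $\mathbb N^2$. This yields one integer polynomial $D(e,s_1,\dots,s_m)$ such that
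$$E_e=\{(s_1,s_2):D(e,s)=0\text{ for some }s_3,\dots,s_m\in\mathbb N\}.\tag{12}$$
Since nonemptiness of $E_e$ is undecidable, so is the existence of a zero of $D(e,\cdot)$ in $\mathbb N^m$.

From now on, $m$ is as in (12), $d=2\deg D+1$, and $n_0$ is the right side of (8). Thus $n_0$ is an absolute constant.

### A. Undecidability for every ambiguity set

**Theorem 1 (Inseparability).** *Let $\mathcal A\subseteq\Delta_k$ be an ambiguity set with more than one element. No algorithm, given a rational system (1) with $n_x,n_u\le n_0$, determines which of the following holds, even under the promise that one of them does:*

*(a) the system is exponentially stabilizable under arbitrary switching;*

*(b) the system is not $\mathcal A$-stabilizable.*

*Proof.* The probability of some mode ranges over an interval $[a,b]$ with $a<b$. By Remark 1, it suffices to treat two modes and this interval. Fix rationals $p,\eta$ with $a<p-2\eta<p+2\eta<b$, and let $p'=p/2$. Given $e$, construct (7) from
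$$P_1=2D(e,\cdot)^2-1,\qquad P_2=0.$$

If $D(e,\cdot)$ has a zero in $\mathbb N^m$, then $P_1=-1$ there. Lemma 2(ii) and Proposition 1(i) show that the system is $[0,1]$-stabilizable, so (a) holds.

Otherwise $P_1\ge1$ on $\mathbb N^m$. Lemma 2(i), with $\theta=0$, places all ratios in $[a,b]$, and Proposition 1(ii) gives (b).

An algorithm separating (a) from (b) would thus decide whether $D(e,\cdot)$ has a zero. ∎

The theorem makes no arithmetic assumption on $\mathcal A$. It applies to total variation, divergence and Wasserstein balls, however small, provided that they are not single points.

**Corollary 1 (Conservativeness).** *Consider rational systems with $n_x,n_u\le n_0$.*

*(i) For $\mathcal A$ as in Theorem 1, every sufficient test for $\mathcal A$-stabilizability that always terminates rejects some system that is stabilizable under arbitrary switching.*

*(ii) For every $\hat p\in\Delta_k$ and $c\ge1$, no algorithm always returns a rational number in $[r^\star/c,\,r^\star]$.*

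*Proof.* Otherwise we could separate (a) from (b). For (ii), take $\mathcal A=\mathcal A_{1/c}$. Then (a) gives $r^\star=2$, while (b) gives $r^\star\le1/c$. ∎

### B. The possible values of the radius

**Theorem 2 (Stabilizability radii).** *Let $\hat p\in\Delta_k$ have positive rational entries, and let $0<\varrho<r_{\max}$. Then $\varrho$ is the stabilizability radius of a rational system if and only if $\varrho$ is left-c.e. In that case there is a rational system with $n_x,n_u\le n_0$ that is $\mathcal A_r$-stabilizable exactly for $r<\varrho$.*

*Proof. Necessity.* A system is $\mathcal A_r$-stabilizable if and only if the following holds for some $T\ge1$. There is a $C$ such that, for every $x_0$, some inputs on the scenario tree of depth $T$ give
$$\max_Q\mathbb E_Q\|x_t\|^2\le C\|x_0\|^2\quad(t<T),\qquad\max_Q\mathbb E_Q\|x_T\|^2\le\tfrac12\|x_0\|^2.$$
One direction is immediate, and the other follows by repeating the $T$-step controller.

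For fixed $T$ and rational $r$, this is a first-order sentence over the reals, and hence decidable [15]. The rational radii for which the system is stabilizable therefore form a c.e. set. Their supremum $r^\star$ is left-c.e.

*Sufficiency.* Apply Remark 1, with $I$ consisting of all modes except one of least probability. Put $p=1-\min_i\hat p_i$, so that $\varrho<2p$. The ball $\mathcal A_r$ corresponds to the interval $[p-r/2,p+r/2]\cap[0,1]$. Choose rationals $p',\eta$ with
$$0<p'<p-\varrho/2,\qquad0<2\eta<\min\{\varrho/2,\,1-p\}.$$
The number $\theta=\varrho/(2(p-p'))$ is left-c.e. and lies in $(0,1)$. Hence there is an index $e$ with
$$E_e=\Big\{(s_1,s_2):\frac{s_1}{s_1+s_2+1}<\theta\Big\}.$$
Take an integer $M>1/\theta$, and construct (7) from
$$P_1(s)=s_2+1+Ms_1D(e,s)^2,\qquad P_2(s)=s_1.$$

On the zeros of $D(e,\cdot)$, the values of $P_2/(P_1+P_2)$ are exactly the rationals in $[0,\theta)$. Elsewhere on $\mathbb N^m$, this ratio is at most $1/(M+1)<\theta$. Its supremum is therefore $\theta$.

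By Lemma 2(i), the ratios $\varphi(v1)/\varphi(v)$ all lie in $[p-\varrho/2,p+\varrho/2]\cap[0,1]$, and their infimum is $p-\varrho/2$. For $r<\varrho$, one of them is below $p-r/2$, so Proposition 1(i) gives stabilizability. For $r\ge\varrho$, Proposition 1(ii) excludes it. ∎

**Corollary 2 (A single plant).** *There is a rational two-mode system for which no algorithm, given a sample of $N$ modes and a rational $\alpha\in(0,1)$, decides whether a certificate (2) exists for the ball of radius (3) around the empirical distribution.*

*Proof.* Apply Theorem 2 with $\hat p=(\frac12,\frac12)$ and an uncomputable left-c.e. number $\varrho\in(0,1)$. Samples with equally many 1's and 2's have this empirical distribution. As $N$ ranges over the positive even numbers and $\alpha$ over the rationals in $(0,1)$, the radii (3) are uniformly computable and dense in $(0,1)$. A decision algorithm would locate each of them relative to $\varrho$, and so would compute $\varrho$ to any accuracy. ∎

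**Remark 3.** With $3n_0$ in place of $n_0$, the systems constructed in Theorems 1 and 2 can be given a mode-independent input matrix. The controller may then also observe the current mode. To see this, use the state $(x,x',u')$ and the dynamics
$$x_{t+1}=A_{w_t}x'_t+B_{w_t}u'_t,\qquad x'_{t+1}=x_t,\qquad u'_{t+1}=u_t.$$
These interleave two copies of the original system, so a stabilizing feedback $u=\kappa(x)$ remains stabilizing. For the negative direction, draw the modes at odd times from the law of Proposition 1(ii). Draw those at even times independently from a fixed member of the ambiguity set. Conditionally on the latter, the lower bound of Proposition 1(ii) applies to $(x_{2t})$.

## V. Analysis of a given gain

Once a linear gain is fixed, the closed loop has the form $x_{t+1}=A_{w_t}x_t$. The phenomenon of Theorem 2 then disappears in the interior of the simplex.

**Theorem 3 (Systems without inputs).**

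*(i) Let $\hat p$ have positive rational entries, and let $\bar r=2\min_i\hat p_i$. There is an algorithm that, given a rational system without inputs, computes $\min\{r^\star,\bar r\}$ to any accuracy.*

*(ii) There is an absolute constant $n_1$ with the following property. For every rational polytope $\mathcal A\subseteq\Delta_k$ that is neither a point nor a face of $\Delta_k$, the $\mathcal A$-stability of rational systems of dimension $n_1$ is undecidable. Here $\Delta_k$ itself counts as a face.*

*Proof.* Part (ii) is proved in the Appendix. For (i), let $r\le\bar r$ and define
$$(\mathcal T_rV)(x)=\max_{\mu\in\mathcal A_r}\sum_i\mu_iV(A_ix)=\sum_i\hat p_iV(A_ix)+\frac r2\Big(\max_iV(A_ix)-\min_iV(A_ix)\Big).\tag{13}$$
By backward induction, $W_t=\mathcal T_r^t\|\cdot\|^2$ is the worst-case second moment at time $t$. By submultiplicativity,
$$\gamma(r):=\lim_t\max_{\|x\|=1}W_t(x)^{1/t}=\inf_{t\ge1}\max_{\|x\|=1}W_t(x)^{1/t}.$$
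This rate is nondecreasing in $r$, invariant under similarity, and upper semicontinuous in the matrices. Stability means $\gamma(r)<1$.

*Strict inequalities can be recognized.* We use an ellipsoidal approximation, as in [17]. For $s>\gamma(r)$, the function $V_s=\sum_ts^{-t}W_t$ is the square of a norm and satisfies $\mathcal T_rV_s\le sV_s$. By John's theorem [18], there are coordinates in which
$$\|x\|^2\le V_s(x)\le n_x\|x\|^2.\tag{14}$$
Let $\nu_t$ be the infimum of $\max_{\|x\|=1}W_t(x)$ over all choices of coordinates. Then $\gamma(r)^t\le\nu_t\le n_x\gamma(r)^t$. So $\gamma(r)<1$ if and only if some $\nu_t<1$, and $\gamma(r)>1$ if and only if some $\nu_t>n_x$. For rational $r$, each of these comparisons is decidable [15].

*If $\gamma(0)<1$, then $\gamma(r)=1$ for at most one $r\in[0,\bar r]$.* Suppose that $\gamma(r_1)=\gamma(r_2)=1$ with $r_1<r_2\le\bar r$. Form $V_s$ for $r_2$, and let $s\downarrow1$. In the coordinates (14), we have $\hat p_i\|A_i\|^2\le sn_x$, and the norms $V_s^{1/2}$ are equicontinuous. Along a subsequence, the matrices converge and $V_s$ converges to a squared norm $V$.

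Work with the limiting matrices. They satisfy $\mathcal T_{r_1}V\le\mathcal T_{r_2}V\le V$. By upper semicontinuity, $\gamma(r_1)\ge1$. The value $\gamma(0)$ is unchanged, since it is the spectral radius of $\sum_i\hat p_iA_i\otimes A_i$.

The compact sets $K_t=\{x:V(x)=\mathcal T_{r_1}^tV(x)=1\}$ decrease with $t$. They are nonempty, because otherwise $\gamma(r_1)<1$. Let $x$ lie in their intersection $K$. Then $\mathcal T_{r_1}V(x)=\mathcal T_{r_2}V(x)=1$, and (13) forces $V(A_ix)=1$ for all $i$. Every member of $\mathcal A_{r_1}$ is strictly positive, so $x\in K_{t+1}$ also forces $A_ix\in K_t$. Hence $K$ is invariant under all modes, which contradicts $\gamma(0)<1$.

*The algorithm.* First decide whether $\gamma(0)\ge1$, in which case $r^\star=0$. Otherwise start from $[0,\bar r]$. At the two trisection points of the current interval, search in parallel for a proof of $\gamma<1$ or of $\gamma>1$. At least one search ends, and its answer removes at least a third of the interval. ∎

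For $\hat p=(\frac12,\frac12)$ we have $\bar r=r_{\max}=1$. So for the plant of Corollary 2, the radius achieved by each rational gain is computable, while the best radius over all controllers is not.

## VI. Conclusion

The Lyapunov inequality behind distributionally robust design is not algorithmically solvable without loss, for any convex ambiguity set larger than a point. Its largest feasible $\ell_1$-radius cannot be approximated within a constant factor. For a rational center of full support, that radius can be any left-c.e. number between the stochastic and robust extremes.

These are worst-case statements. The dimension $n_0$ is very large, and the constructed systems come with no guaranteed margin in their decay rate. The results are therefore compatible with the good numerical behavior reported in [1]. We leave open the smallest dimension in which an uncomputable radius occurs, and the computability of the best radius over static linear gains.

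## Appendix

*Proof of Theorem 3(ii).* The symbols introduced here are local to this proof.

Suppose that every coordinate either is constant on $\mathcal A$ or ranges over $[0,1]$. Then $\mathcal A$ is a point, or it is the face spanned by the vertices of the nonconstant coordinates. By assumption, some coordinate therefore has a nondegenerate range other than $[0,1]$. Using Remark 1, and exchanging the two modes if necessary, we may assume that $\mathcal A=[a,b]$ with rational $0\le a<b<1$.

As in [8], we sum the positive parts of a function computed by matrix products. Here the sum counts the initial segments of a computation, so that halting makes it smaller.

*Step 1: Counting computations.* Write $M[w]=M_{w_t}\cdots M_{w_1}$. Call a function on words *linear* if it has the form $c^\top M[w]\xi$ with rational data. Fix a universal single-tape Turing machine with an absorbing halting state.

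From an input of this machine, we compute an integer $j_0$ and an integer-valued linear function $\ell$, with matrices of a fixed size. If $\nu_t$ counts the zeros of $\ell$ of length $t$, the following will hold for a constant $m_0$:

- $\nu_t\le1$, and $\nu_t=0$ unless $m_0$ divides $t$;
- if the machine halts, then $\nu_t=0$ for all large $t$;
- if it does not halt, then $\nu_{m_0j}=1$ for all $j\ge j_0$.

Let $\Sigma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Let $C_0$ be the initial configuration with a blank $\sqcup$ added at each end. Let $C_{i+1}$ be the successor of $C_i$, with one more blank at each end.

For three consecutive symbols, let $h$ return the next content of the middle cell, reading a neighboring $\#$ as a blank. If the middle symbol is $\#$, let $h$ return $\sqcup\#\sqcup$. On triples that cannot occur, let it return a blank. With $o=\#C_0\#\sqcup$, define for $v\in\Sigma^j$
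$$H(v)=o\,h(v_1v_2v_3)\cdots h(v_{j-2}v_{j-1}v_j).$$
Then $j<|H(v)|\le|o|+3j$, and $H$ maps prefixes of the history $\#C_0\#C_1\#\cdots$ to prefixes of that history.

It follows that $v$ is a prefix of the history if and only if it is a prefix of $H(v)$. The forward direction is immediate. For the converse, let $v'$ be $v$ without its last symbol. Since $H(v')$ is a prefix of $H(v)$ of length at least $j$, it has $v$, and hence $v'$, as a prefix. By induction $v'$ is a prefix of the history, and therefore so are $H(v')$ and $v$.

Identify $\Sigma$ with $\{0,\dots,\chi-1\}$, and put $[v]=\sum_iv_i\chi^{i-1}$. Consider pairs consisting of a symbol that does not contain the halting state and a digit in $\{0,\dots,\chi^3-1\}$. Assign to each pair its own block of $m_0$ modes. A word that encodes $j$ pairs specifies $v\in\Sigma^j$ and the expansion, in base $\chi^3$ with the least significant digit first, of an integer $Z<\chi^{3j}$. On such a word, set
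$$\ell=[H(v)]-[v]-\chi^jZ.$$
On all other words, set $\ell=1$.

A zero occurs exactly when $v$ is a prefix of $H(v)$ and $Z$ is the value of the remaining suffix. For $j\ge j_0:=|o|$, this suffix has at most $3j$ symbols, so its value is available as $Z$. This proves the three properties.

The seven quantities $[H(v)]$, $\chi^{|H(v)|}$, $[v]$, $\chi^j$, $\chi^jZ$, $\chi^{4j}$ and $1$ are updated linearly when a pair is appended. The coefficients depend only on that pair and on the previous two symbols. A fixed finite automaton tracks these symbols, the unfinished block and any decoding error. Taking one copy of the seven registers for each of its states shows that $\ell$ is linear, with matrices of a fixed size.

*Step 2: The system.* Put
$$\lambda=b/3,\qquad\omega_1=(1-b)b\lambda^2,\qquad\omega_2=(1-b)^2\lambda^4,\qquad\omega(w)=\prod_i\omega_{w_i},$$
and define
$$f(w)=\varepsilon\,\theta^{|w|}\,\omega(w)^{-1}\big(1-2\ell(w)^2\big).$$
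Choose rational $\varepsilon,\theta\in(0,1)$ sufficiently small. Kronecker squares and direct sums then give rational matrices $M_1,M_2$ of norm at most one, and rational vectors $\xi,c_\pm$, such that
$$c_\pm^\top M[w]\xi=1\pm f(w),\qquad|f(w)|\le\tfrac12.$$
For a real parameter $g$, consider
$$A_1(g)=\begin{bmatrix}0&M_1&g\xi c_+^\top\\0&0&0\\I&0&0\end{bmatrix},\qquad A_2(g)=\begin{bmatrix}0&\lambda M_2&g\xi c_-^\top\\\lambda I&0&0\\0&0&0\end{bmatrix}.$$

Start from $\bar x=(\xi,0,0)$. The state always occupies a single block:

- From block 1, mode 1 leads to block 3 and mode 2 leads to block 2.
- In block 2, the mode is appended to a word $w$, and the state returns to block 1.
- From block 3, the state is reset to a multiple of $\bar x$.

Before the reset, the occupied block equals $\lambda^iM[w]\xi$, where $i$ counts the occurrences of mode 2 so far. The reset produces $g\Gamma\bar x$, with $\Gamma=\lambda^i(1\pm f(w))$. Set $\Gamma=0$ if no reset occurs. Define
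$$\begin{aligned}U_3&=\max_{q\in[a,b]}\big[q(1+f)^2+(1-q)(1-f)^2\big]=1+f^2+(4a-2)f+4(b-a)\max\{f,0\},\\U_1(w)&=b\sum_{w'}\omega(w')U_3(ww'),\\U_2(w)&=bU_1(w1)+(1-b)\lambda^2U_1(w2).\end{aligned}$$
Then $U_1=bU_3+(1-b)\lambda^2U_2$. Since $\omega_1+\omega_2\le1-b$, all three functions are at most $9/4$. Moreover, both $U_1$ and $U_3$ are at least $b/4\ge9\lambda^2/4$. In blocks 1 and 2, mode 1 therefore has the larger continuation value, and the maximizing probability is $b$.

Consider the process that equals $\lambda^{2i}U_j(w)$ in block $j$, and equals $\Gamma^2$ from the reset on. It is a bounded supermartingale under every admissible law, and a martingale under the maximizing law. It converges to $\Gamma^2$ on every path. Thus
$$\max_Q\mathbb E_Q\Gamma^2=U:=U_1(\emptyset).$$

From any single-block state, the norm does not grow before the first reset, and it shrinks by the factor $\lambda$ at each passage from block 1 to block 2. The sum of the squared norms up to that reset is therefore at most a constant times the initial squared norm. If $g^2U<1$, summing over successive resets gives (S2). If $g^2U\ge1$, restart the maximizing law after each reset. Resets then occur almost surely, and the second moment at successive resets does not decrease, so the system is not stable. Hence the system is $[a,b]$-stable if and only if $g^2U<1$.

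*Step 3: The threshold.* Since $\ell$ is integer-valued,
$$U=b\sum_w\omega(w)\big[1+f(w)^2+(4a-2)f(w)\big]+4b(b-a)\varepsilon\sum_t\nu_t\theta^t.$$
The first sum is a computable rational number, as it consists of convergent Neumann series of rational matrices. Compute $\nu_t$ for $t<m_0j_0$ by enumeration. For $t\ge m_0j_0$, replace $\nu_t$ by 1 if $m_0$ divides $t$, and by 0 otherwise. This gives a computable rational $\bar U\ge U>0$, with equality exactly when the machine does not halt. So for $g=\pm\bar U^{-1/2}$, the system is stable exactly when the machine halts.

It remains to make the entries rational. Write $A_i(g)=A_i^0+gA_i^1$, and consider
$$A_i^0\otimes I_2+A_i^1\otimes\begin{bmatrix}0&1/\bar U\\1&0\end{bmatrix},\qquad i=1,2.$$
These matrices are rational, and their size is an absolute constant $n_1$. They are simultaneously similar to $A_i(\bar U^{-1/2})\oplus A_i(-\bar U^{-1/2})$. The resulting system is therefore $[a,b]$-stable if and only if the machine halts. ∎
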